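# LRCs: Refined Weights, Local Distance, and Field Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined weight distribution of a linear code over $\mathbb F_q$ counts the codewords of each weight whose support contains a prescribed set $S$. Sets of size one suffice to decide whether a code has locality $r$. We ask how large the sets must be in order to decide $(r,\delta)$-locality. For fixed $q$ and $\delta\ge 3$, we show that the answer is $(1-1/q)r+O(\sqrt r)$. The error term is bounded by an absolute constant for $\delta=3$, and it is negative and of exact order $\sqrt r$ for $\delta\ge5$. The lower bounds come from pairs of codes that share all these counts for smaller sets, although only one code of each pair has $(r,\delta)$-locality.

## 1 Introduction

A locally recoverable code (LRC) allows an erased symbol to be rebuilt from at most $r$ other symbols [4]. To withstand several erasures at once, one asks that every coordinate lie in a set of at most $r+\delta-1$ coordinates on which the code has minimum distance at least $\delta$. This is called $(r,\delta)$-locality [9], and ordinary locality is the case $\delta=2$.

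Gruica, Jany, and Ravagnani [5] study locality through the numbers $W_i^S(\mathcal C)$ of codewords of weight $i$ whose support contains $S$. They prove a MacWilliams-type identity for these numbers, and show that those with $|S|=1$ characterize ordinary locality. For $\delta\ge3$ they obtain a necessary inequality, observe that it is not sufficient, and suggest that this may explain the weaker performance of their linear programming bound in that case.

Later work has strengthened the bound by keeping track of the recovery sets themselves. Li, Wei, and Xiong [8] add moment identities for the parity checks inside a recovery set. Kang and Xiong [7] split the distance distribution along a recovery set. To our knowledge, it has not been asked whether the numbers of [5] already contain the missing information. The failure of one inequality does not settle this, since some other condition, possibly non-linear and involving all weights, could succeed.

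In this paper we study the least $s$ for which the numbers $W_i^S(\mathcal C)$ with $|S|\le s$ determine whether $\mathcal C$ has $(r,\delta)$-locality. It is easy to see that $s=r+\delta-1$ is enough, and we know of no earlier lower bound. We find that the least $s$ jumps from $1$ for $\delta=2$ to $(1-1/q)r+O(\sqrt r)$ for every fixed $q$ and $\delta\ge3$. Thus sets of bounded size cannot capture $(r,\delta)$-locality for all $r$, and the fraction of a recovery set that must be inspected is governed by the field size.

Section 2 states the problem and the main theorem, and treats $\delta=2$. In Section 3 we prove the upper bounds, by showing that the distance of a local code is certified by parity checks of small weight. In Section 4 we turn any suitably rigid local code into two codes with the same counts, exactly one of which is an $(r,\delta)$-LRC. For fixed $q,r,\delta$, these pairs can be made asymptotically good. Section 5 constructs rigid local codes and derives the lower bounds.

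## 2 Locality and the Refined Weight Distribution

Throughout, $q$ is a prime power, $r\ge1$ and $\delta\ge2$ are integers, and $[n]=\{1,\dots,n\}$. Codes are $\mathbb F_q$-linear. We write $\sigma(x)$ for the support of a vector, $\omega(x)$ for its Hamming weight, and $\pi_R$ for the projection onto the coordinates in $R$. A **check** of $\mathcal C$ is an element of $\mathcal C^\perp$. A code is **non-degenerate** if none of its coordinates is identically zero. Recall that the checks of $\pi_R(\mathcal C)$ are the restrictions of the checks of $\mathcal C$ supported in $R$.

**Notation 2.1.** We let
$$w:=r+\delta-1,\qquad u:=r+2-\left\lceil\frac{r+1}{q}\right\rceil .$$

**Definition 2.2** (see [9]). A **local set** of a non-degenerate code $\mathcal C\le\mathbb F_q^n$ is a non-empty set $R\subseteq[n]$ with $|R|\le w$ and $d(\pi_R(\mathcal C))\ge\delta$. The code is an **$(r,\delta)$-LRC** if its local sets cover $[n]$.

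**Definition 2.3.** Following [5], for $\mathcal C\le\mathbb F_q^n$ and $S\subseteq[n]$ we put
$$W_i^S(\mathcal C):=|\{x\in\mathcal C:\omega(x)=i,\ S\subseteq\sigma(x)\}|.$$
For $\mathcal C,\mathcal C'\le\mathbb F_q^n$ we write $\mathcal C\sim_s\mathcal C'$ if $W_i^S(\mathcal C)=W_i^S(\mathcal C')$ for all $i$ and all $S$ with $|S|\le s$.

The relation $\sim_0$ is equality of weight distributions. By inclusion-exclusion, two codes with $\mathcal C\sim_s\mathcal C'$ still have equal weight distributions after puncturing or shortening both on the same $s$ or fewer coordinates.

**Lemma 2.4.** We have $\mathcal C\sim_s\mathcal C'$ if and only if $\mathcal C^\perp\sim_s\mathcal C'^\perp$.

*Proof.* Either relation forces the two codes to have the same dimension. By [5, Theorem 3.8], $W_i^S(\mathcal C)$ is a linear combination of the numbers $W_j^T(\mathcal C^\perp)$ with $T\subseteq S$, whose coefficients depend on the code only through its length and dimension; see also [11]. Apply this to both codes and to their duals. ∎

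**Definition 2.5.** The **detection level** $\ell_q(r,\delta)$ is the least $s\ge0$ with the following property. For all $n$ and all non-degenerate $\mathcal C,\mathcal C'\le\mathbb F_q^n$ with $\mathcal C\sim_s\mathcal C'$, if $\mathcal C$ is an $(r,\delta)$-LRC, then so is $\mathcal C'$.

In other words, some condition on the numbers $W_i^S$ with $|S|\le s$ characterizes the $(r,\delta)$-LRCs if and only if $s\ge\ell_q(r,\delta)$. The following is our main result.

**Theorem 2.6.** For all $q$ and $r$, the following hold.

1. We have $\ell_q(r,2)=1$.
2. If $\delta\ge3$, then $\ell_q(r,\delta)\le u$.
3. We have $\ell_q(r,3)\ge u-8$, and $\ell_q(r,3)\ge u-2$ if $q\ge5$. Moreover, $\ell_2(r,4)\ge r/2-17$.
4. If $\delta\ge3$ and $q\ge r+\delta-2$, then $r-1\le\ell_q(r,\delta)\le r+1$.

Furthermore, for fixed $q$ and $\delta$ and for $r\to\infty$,
$$\ell_q(r,\delta)=\begin{cases}(1-1/q)\,r+O(\sqrt r)&\text{if }\delta\ge3,\\[2pt] (1-1/q)\,r-\Theta(\sqrt r)&\text{if }\delta\ge5.\end{cases}\tag{2.1}$$

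We prove the first part now. Its upper bound is due to [5].

**Proposition 2.7.** We have $\ell_q(r,2)=1$.

*Proof.* A non-degenerate code is an $(r,2)$-LRC if and only if every coordinate lies in the support of a check of weight at most $r+1$; see [5, Lemmas 3.1 and 4.4]. Hence $\ell_q(r,2)\le1$ by Lemma 2.4.

Let $f,g:\mathbb F_q\to\mathbb Z_{\ge0}$ be positive at $0$ and $1$, and denote the sums of their values by $|f|$ and $|g|$. Let $\mathcal D(f,g)$ be the code that encodes $(x,y,\tau)\in\mathbb F_q^3$ by $f(\alpha)$ copies of $x+\alpha\tau$ and $g(\alpha)$ copies of $y+\alpha\tau$, for each $\alpha\in\mathbb F_q$. Separating $\tau=0$ from $\tau\ne0$ shows that its weight enumerator is
$$\bigl(1+(q-1)z^{|f|}\bigr)\bigl(1+(q-1)z^{|g|}\bigr)+(q-1)\sum_{\alpha,\beta\in\mathbb F_q}z^{|f|+|g|-f(\alpha)-g(\beta)}.$$
Take $f(0)=1$, $f(1)=3$, $g(0)=g(1)=2$, and all other values zero. Since $|f|=|g|$, the codes $\mathcal D_0=\mathcal D(f+2,g)$ and $\mathcal D_1=\mathcal D(f,g+2)$ have the same length and weight enumerator.

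Every coordinate of $\mathcal D_0$ is repeated, so it lies in a check of weight $2$. In $\mathcal D_1$ the symbol $x$ occurs once. A check involving it needs a copy of $x+\tau$ to cancel $x$, and then at least two symbols $y+\alpha\tau$ to cancel $\tau$. Its weight is therefore at least $4$.

Let $t=\lfloor(r+1)/2\rfloor$, so that $2t\le r+1<4t$. For $\varepsilon\in\{0,1\}$, repeat every coordinate of $\mathcal D_\varepsilon^\perp$ exactly $t$ times, and let $\mathcal C_\varepsilon$ be the dual of the result. These codes have no checks of weight one, so they are non-degenerate. Lemma 2.4 gives $\mathcal C_0\sim_0\mathcal C_1$, and only $\mathcal C_0$ is an $(r,2)$-LRC. ∎

From now on we assume $\delta\ge3$.

## 3 Light Checks and Upper Bounds

A vector cannot be a codeword if some check meets its support in exactly one coordinate. This observation, which underlies the notion of stopping distance [10], involves only the support of the check. We show that such checks can be chosen of small weight.

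Part (i) below is an averaging argument. The average weight of all local checks through a coordinate is computed in [8, Theorem 2]. Here the check must also vanish on $\delta-2$ further coordinates. Part (ii) uses the fourth moment method; see [1].

**Lemma 3.1.** Let $\mathcal L\le\mathbb F_q^R$ be a non-zero code with $|R|\le w$ and $d(\mathcal L)\ge\delta$. Let $i\in E\subseteq R$ with $|E|=\delta-1$.

(i) There is a check $h$ of $\mathcal L$ with $\sigma(h)\cap E=\{i\}$ and $\omega(h)\le u$.

(ii) If $\delta\ge5$, there is a check $h$ of $\mathcal L$ with $\sigma(h)\cap E=\{i\}$ and
$$\omega(h)\le(1-1/q)w-c\sqrt w+2q^{\delta-1},$$
where $c>0$ depends only on $q$ and $\delta$.

*Proof.* For $j\in R$, let $\chi_j$ be the linear form $h\mapsto h_j$ on $\mathcal L^\perp$. Any $\delta-1$ of these forms are linearly independent. Put $U=\langle\chi_j:j\in E\rangle$, and choose $h$ uniformly from the non-empty affine space
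$$\{h\in\mathcal L^\perp: h_i=1,\ h_j=0\text{ for all }j\in E\setminus\{i\}\}.$$
Whenever some of the $\chi_j$ are linearly independent modulo $U$, the corresponding $h_j$ are independent and uniformly distributed.

(i) Let $A=\{j\in R:\chi_j\in U\}$, and fix $E_0\subseteq E$ of size $\delta-3$. Modulo $\langle\chi_j:j\in E_0\rangle$, the forms indexed by $A\setminus E_0$ are pairwise linearly independent vectors of a two-dimensional space. There are at most $q+1$ of them, so $a:=|A|-(\delta-2)\le q$.

The check $h$ has at most $a$ non-zero entries in $A$, and $|R\setminus A|\le r+1-a$. Therefore
$$\mathbb E\,\omega(h)\le a+\Bigl(1-\frac1q\Bigr)(r+1-a)\le r+2-\frac{r+1}q .$$
Since weights are integers, (i) follows.

(ii) Now any four of the $\chi_j$ are linearly independent, which gives the following property.

$(*)$ A linear form has at most one expression $\sum_j\alpha_j\chi_j$ with at most two non-zero coefficients.

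Let $B$ be the set of indices that have a non-zero coefficient in such an expression of some element of $U$. Then $|B|\le2|U|=2q^{\delta-1}$. Put $I=R\setminus B$ and $m=|I|$. Any one or two forms indexed by $I$ are linearly independent modulo $U$. Hence the random variable
$$X=\sum_{j\in I}X_j,\qquad X_j=\mathbf 1[h_j\ne0]-(1-1/q),$$
satisfies $\mathbb EX=0$ and $\mathbb EX^2=m(q-1)/q^2$.

Expand $\mathbb EX^4$ into terms $\mathbb E[X_{j_1}X_{j_2}X_{j_3}X_{j_4}]$, each of absolute value at most one. At most $8m^2$ terms involve at most two distinct indices. In every other term some index occurs exactly once. Such a term vanishes unless its three or four distinct forms are linearly dependent modulo $U$.

For each such dependent set choose a relation modulo $U$, and two indices with non-zero coefficient in it. By $(*)$, these two indices are determined by the remaining indices, their coefficients, and an element of $U$. There are thus at most $2q^2|U|m^2$ dependent sets, and each accounts for at most $36$ terms. We conclude that $\mathbb EX^4\le(8+72q^{\delta+1})m^2$.

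Hölder's inequality gives $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$. Consequently $\mathbb E|X|\ge2c\sqrt m$ for some $c\in(0,1/2]$ depending only on $q$ and $\delta$. As $\mathbb EX=0$, some $h$ has $X\le-c\sqrt m$, and then
$$\omega(h)\le|B|+(1-1/q)m-c\sqrt m .$$
Since $c\le1/2$, the function $m\mapsto(1-1/q)m-c\sqrt m$ is non-decreasing on the non-negative integers. We may therefore replace $m$ by $w$. ∎

**Theorem 3.2.** We have $\ell_q(r,\delta)\le u$. If $\delta\ge5$, then also $\ell_q(r,\delta)\le(1-1/q)w-c\sqrt w+2q^{\delta-1}$, with $c$ as in Lemma 3.1.

*Proof.* Let $s$ be the integer part of either bound, and let $\mathcal C\sim_s\mathcal C'$ be non-degenerate. We show that every local set $R$ of $\mathcal C$ is a local set of $\mathcal C'$.

Suppose that $x\in\mathcal C'$ satisfies $1\le|\sigma(x)\cap R|\le\delta-1$. Since $|R|\ge\delta$, we can choose $i$ and $E$ with
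$$i\in\sigma(x)\cap R\subseteq E\subseteq R,\qquad |E|=\delta-1.$$
By Lemma 3.1, some check of $\mathcal C$ has a support $T\subseteq R$ with $T\cap E=\{i\}$ and $|T|\le s$. Lemma 2.4 yields $W_{|T|}^T(\mathcal C'^\perp)=W_{|T|}^T(\mathcal C^\perp)>0$. Thus $\mathcal C'$ has a check $h'$ with support $T$. But then $h'\cdot x=h'_ix_i\ne0$, a contradiction. ∎

## 4 Twisting a Local Code

For the lower bounds we start from a local code and replace most of its coordinates by families of translates. We then modify a few of the remaining coordinates. On any small set $S$ the modification can be undone codeword by codeword without changing weights, while a trace computation shows that it destroys locality. The idea of a twist that can be moved away from any small set is borrowed from the graph construction of Cai, Fürer, and Immerman [2].

We need local codes in which dropping some coordinates cannot be compensated by repeating others.

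**Definition 4.1.** Let $\mathcal L\le\mathbb F_q^w$ be a non-zero code with $d(\mathcal L)\ge\delta$, and let $1\in J\subseteq[w]$. A vector $\nu\in\mathbb Z_{\ge0}^w$ is **admissible** if:

1. $\nu_1=1$, and $\nu_i\le1$ for all $i\in J$;
2. $\nu_1+\dots+\nu_w\le w$;
3. for every $x\in\mathcal L$, the sum $\sum_{i\in\sigma(x)}\nu_i$ is either zero or at least $\delta$.

We call $\mathcal L$ **$J$-rigid** if $(1,\dots,1)$ is the only admissible vector.

A $J$-rigid code is non-degenerate. Indeed, if a coordinate $i\ne1$ were identically zero, we could lower $\nu_i$ to $0$. If the first coordinate were identically zero, then $(1,0,\dots,0)$ would be admissible.

**Theorem 4.2.** Let $\mathcal L\le\mathbb F_q^w$ be $J$-rigid. Let $\eta\in\mathbb F_q^w$ satisfy $\sigma(\eta)\subseteq J$ and $1\le\omega(\eta)<\delta$. Let $\theta$ be an integer such that every check $h$ of $\mathcal L$ with $h\cdot\eta\ne0$ has weight at least $\theta$. Then
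$$\ell_q(r,\delta)\ge\theta-|J|-1.$$

*Proof.* Put $s=\theta-|J|-2$. We may assume $s\ge0$. Enlarging $\mathcal L$ while keeping its distance at least $\delta$ preserves all the hypotheses. We may thus assume that $\mathcal L$ is maximal under inclusion among the codes of distance at least $\delta$ in $\mathbb F_q^w$. Since $\eta\notin\mathcal L$, some check has $h\cdot\eta\ne0$, and so $w\ge\theta\ge|J|+2$.

Let $V=\mathbb F_q^w/\mathcal L$, and let $v_i\in V$ be the class of the $i$-th unit vector. As $\delta\ge3$, any two of the $v_i$ are linearly independent. Put
$$A_i=\{a\in V^*:a(v_i)=0\},$$
and choose $\lambda\in V^*$ with $\lambda(\eta+\mathcal L)=1$.

For $\varepsilon\in\{0,1\}$ and $(x,\tau)\in\mathcal L\times V$ we define a word $\Phi_\varepsilon(x,\tau)$. Its coordinates are divided into $w$ groups, called *fibers*.

- For $i\in J$, the $i$-th fiber consists of the single symbol $x_i+\varepsilon\eta_i\lambda(\tau)$.
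- For $i\notin J$, the $i$-th fiber consists of $\delta$ copies of $x_i+a(\tau)$ for every $a\in A_i$.

Let $\mathcal C_\varepsilon$ be the image of the linear map $\Phi_\varepsilon$. The words with $\tau=0$ show that $\mathcal C_\varepsilon$ is non-degenerate.

If $i\notin J$ and $\tau\notin\langle v_i\rangle$, then $a\mapsto a(\tau)$ is a non-zero linear form on $A_i$. In that case, for every $x$,
$$\text{the $i$-th fiber of $\Phi_\varepsilon(x,\tau)$ has weight }\delta(1-1/q)|A_i|.\tag{4.1}$$
At least two indices lie outside $J$, so (4.1) applies to some fiber whenever $\tau\ne0$. It follows that $\Phi_\varepsilon$ is injective. We complete the proof in three claims.

**Claim A.** We have $\mathcal C_0\sim_s\mathcal C_1$.

*Proof of the claim.* Fix a set $S$ of at most $s$ coordinates, and fix $\tau\in V$. It suffices to find a permutation $x\mapsto x'$ of $\mathcal L$ such that $\Phi_0(x,\tau)$ and $\Phi_1(x',\tau)$ have the same weight and agree on $S$. For $\tau=0$ the identity works.

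For $\tau\ne0$, let
$$Z=J\cup\{i:\text{the $i$-th fiber meets }S\}\cup\{i:\tau\in\langle v_i\rangle\}.$$
The last set has at most one element, so $|Z|\le|J|+s+1<\theta$. Every check of $\mathcal L$ supported in $Z$ is therefore orthogonal to $\eta$. Hence some $z\in\mathcal L$ has $\pi_Z(z)=\pi_Z(\eta)$.

Put $x'=x-\lambda(\tau)z$. The words $\Phi_0(x,\tau)$ and $\Phi_1(x',\tau)$ coincide on the fibers indexed by $Z$, and these contain $S$. On every other fiber they have equal weights, by (4.1). ∎

**Claim B.** The code $\mathcal C_0$ is an $(r,\delta)$-LRC.

*Proof of the claim.* In a fiber with $i\notin J$, the $\delta$ copies of any symbol form a local set. Now take the fibers indexed by $J$, together with one symbol with $a=0$ from each other fiber. The projection of $\mathcal C_0$ onto these $w$ coordinates is $\mathcal L$, so they also form a local set. ∎

**Claim C.** The coordinate forming the first fiber lies in no local set of $\mathcal C_1$.

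*Proof of the claim.* Suppose that $R$ is such a set, and let $\nu_i$ be the number of its elements in the $i$-th fiber. The restriction of $\Phi_1(x,0)$ to $R$ has weight $\sum_{i\in\sigma(x)}\nu_i$, so $\nu$ is admissible. By rigidity, $R$ contains exactly one coordinate from each fiber. Thus
$$\pi_R(\mathcal C_1)=\{x+(a_1(\tau),\dots,a_w(\tau)):x\in\mathcal L,\ \tau\in V\},$$
where $a_i=\eta_i\lambda$ for $i\in J$ and $a_i\in A_i$ for $i\notin J$.

This code contains $\mathcal L$ and has distance at least $\delta$, so it equals $\mathcal L$ by maximality. Consequently the endomorphism $\tau\mapsto\sum_ia_i(\tau)v_i$ of $V$ is zero. However, its trace is
$$\sum_{i=1}^wa_i(v_i)=\sum_{i\in J}\eta_i\lambda(v_i)=\lambda(\eta+\mathcal L)=1,$$
a contradiction. ∎

The three claims show that $\ell_q(r,\delta)>s$. ∎

**Remark 4.3.** In all our applications but one, $\eta=(1,0,\dots,0)$. Then $\mathcal C_0$ and $\mathcal C_1$ have generator matrices that differ in a single column.

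The construction is not limited to codes of small dimension or small distance.

**Proposition 4.4.** Assume the hypotheses of Theorem 4.2, with $s=\theta-|J|-2\ge0$. There are arbitrarily long non-degenerate pairs $\mathcal C_0\sim_s\mathcal C_1$ in which only $\mathcal C_0$ is an $(r,\delta)$-LRC, and whose rate and relative distance exceed a positive constant depending only on $q,r,\delta$.

*Proof.* Keep the notation of the previous proof, and identify $\mathcal L\times V$ with $\mathbb F_q^w$. By the Gilbert–Varshamov argument for random codes of rate about $1/2$, for all large $m$ there is a code $\mathcal G\le\mathbb F_q^{w+m}$ whose dimension, distance, and dual distance are linear in $m$. In particular, $\mathcal G$ takes all possible values on any $2w$ coordinates.

Write the words of $\mathcal G$ as $(x,\tau,y)$. Encode such a word by $\Phi_\varepsilon(x,\tau)$ followed by $m$ new fibers, the $j$-th of which holds $\delta$ copies of $y_j+a(\tau)$ for every $a\in V^*$. The resulting codes are non-degenerate. They have length $O(m)$, dimension $\dim\mathcal G$, and distance at least $d(\mathcal G)-w$.

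For $\tau\ne0$, the weight of a new fiber does not depend on $y$. Claim A therefore holds if we subtract $\lambda(\tau)(z,0,y')$, where $(z,0,y')\in\mathcal G$ is chosen with $y'_j=0$ for each new fiber $j$ that meets $S$. Claim B holds because the new symbols are repeated $\delta$ times.

In Claim C, extend each $(x,0)$ to a word of $\mathcal G$ with $y_j=0$ for each new fiber $j$ that meets $R$. The vector $\nu$ counting the elements of $R$ in the old fibers is again admissible. Hence $R$ consists of $w$ old coordinates, and the rest of the argument is unchanged. ∎

## 5 Rigid Codes and the Field Size

We now construct rigid codes whose relevant checks have large weight. Unless stated otherwise, Theorem 4.2 is applied with $\eta=(1,0,\dots,0)$, so $\theta$ bounds the weights of the checks with $h_1\ne0$. Over large fields, MDS codes suffice.

**Proposition 5.1.** If $q\ge r+\delta-2$, then $\ell_q(r,\delta)\ge r-1$.

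*Proof.* Assume $r\ge2$. Since $w\le q+1$, there is an MDS code $\mathcal L\le\mathbb F_q^w$ of dimension $r$. Every set of $\delta$ coordinates is the support of a codeword, and every non-zero check has weight at least $r+1$.

Let $J=\{1\}$ and let $\nu$ be admissible. Any $\delta-1$ of the numbers $\nu_2,\dots,\nu_w$ have sum at least $\delta-1$, while their total is at most $w-1$. By averaging, all these sums equal $\delta-1$. As $\delta-1<w-1$, the numbers are all equal, and hence equal to one. Thus $\mathcal L$ is $J$-rigid, and Theorem 4.2 applies with $\theta=r+1$. ∎

**Example 5.2.** Starting from a $[6,4,3]$ code over $\mathbb F_5$, we obtain two $[76,6]$ codes whose numbers $W_i^S$ agree for all $i$ and all $|S|\le2$. Exactly one of them is a $(4,3)$-LRC.

In the next proof we use an elementary fact.

$(**)$ If $m\ge3$ non-negative integers have pairwise sums at least $2$, then their total is at least $m$, with equality only if all of them equal $1$.

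Indeed, if one of them is zero, the total is at least $2(m-1)>m$.

**Proposition 5.3.** We have $\ell_q(r,3)\ge u-8$, and $\ell_q(r,3)\ge u-2$ if $q\ge5$. Moreover, $\ell_2(r,4)\ge r/2-17$.

*Proof.* We describe $\mathcal L$ by the columns of a parity-check matrix, so the checks are obtained by evaluating linear forms on the columns. The vectors $v,p_k,p'_k,y_k$ below are linearly independent, and $v$ is always the first column. In each case, $\nu$ denotes an admissible vector.

*Case $\delta=3$, $q\ge3$.* We may assume $r\ge2$, since $u=2$ for $r=1$. Let $t=\lceil(r+1)/q\rceil$, and write $r+1=b_1+\dots+b_t$ with parts as equal as possible. Since $r+1\ge\max\{3,3t-2\}$, we have $2\le b_k\le q$, and at most two parts equal $2$. If $q\ge5$, then $r+1\ge\max\{3,5t-4\}\ge3t$, and no part equals $2$.

The columns are $v$ and, for each $k$, a group of $b_k$ distinct vectors of the form $p_k+\alpha v$. No two columns are proportional, so $d(\mathcal L)\ge3$. Let $J$ consist of the first coordinate and the groups of size two.

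Two columns $i,j$ of one group form, with $v$, the support of a codeword. Hence $\nu_i+\nu_j\ge2$. This forces $\nu=1$ on $J$, and $(**)$ together with $\sum_i\nu_i\le w$ forces $\nu=1$ elsewhere. So $\mathcal L$ is $J$-rigid.

A check with $h_1\ne0$ vanishes at most once in each group, so we can take $\theta=1+(r+1)-t=u$. Finally, $|J|\le5$, and $|J|=1$ if $q\ge5$.

*Case $\delta=3$, $q=2$.* We may assume $w\ge5$. Write $w=1+2m+\kappa+4g$ with $m\in\{2,3\}$, $\kappa\in\{0,1\}$, and $g\ge0$. Take the following columns:

- $v$ and the vectors $p_k,\,p_k+v$ for $k\in[m]$, whose coordinates form $J$;
- the vector $p_1+p_2$, if $\kappa=1$;
- the four elements of $y_k+\langle v,p_1\rangle$, for each $k\in[g]$.

They are distinct and non-zero, so $d(\mathcal L)\ge3$. The triples $\{v,p_k,p_k+v\}$ force $\nu=1$ on $J$. If $\kappa=1$, the triple $\{p_1,p_2,p_1+p_2\}$ then forces $\nu\ge1$ at $p_1+p_2$. Two columns $i,j$ of one coset add up to a column in $J$, so $\nu_i+\nu_j\ge2$. By $(**)$, the code is $J$-rigid.

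Apart from $v$ and $p_1+p_2$, the columns split into pairs with difference $v$. We can therefore take $\theta=1+m+2g=u$, and $|J|\le7$.

*Case $\delta=4$, $q=2$.* We may assume $w\ge13$. Write $w=1+3m+4g$ with $1\le m\le4$ and $g\ge0$, and put $U=\langle v+p_1,v+p_1'\rangle$. The columns in $J$ are $v$ and the triples $p_k,\,p'_k,\,v+p_k+p'_k$ for $k\in[m]$. The other columns are the elements of the cosets $y_k+U$ for $k\in[g]$. The columns are distinct, and each is a sum of an odd number of basis vectors. Hence $d(\mathcal L)\ge4$.

Each triple forms, with $v$, the support of a codeword, so $\nu=1$ on $J$. The sum of two columns $i,j$ of one coset is also the sum of two columns in $J$, so $\nu_i+\nu_j\ge2$. By $(**)$, the code is $J$-rigid.

Let $\eta$ be the indicator vector of the columns $v$ and $p_1$. A check with $h\cdot\eta\ne0$ comes from a linear form that is non-zero on $U$. It has weight two on each of the cosets $v+U$ and $y_k+U$. Hence we can take $\theta=2g+2\ge r/2-3$, and $|J|\le13$.

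In all three cases Theorem 4.2 gives the stated bound. ∎

For arbitrary $\delta$ we combine two classical ingredients. The incidence structure of a net, as in orthogonal Latin square codes [6], supplies many codewords of weight $\delta$. Traces of polynomials, as in dual BCH codes, supply checks of nearly average weight. We need the two-variable case of Deligne's estimate.

**Theorem 5.4** ([3, Théorème 8.4]). Let $K$ be a finite field and let $\psi$ be a non-trivial additive character of $K$. Let $Q\in K[x,y]$ have degree $D$ coprime to $|K|$. If the homogeneous part of $Q$ of degree $D$ has no repeated factor over the algebraic closure of $K$, then
$$\Bigl|\sum_{x,y\in K}\psi(Q(x,y))\Bigr|\le(D-1)^2|K|.$$

**Theorem 5.5.** For fixed $q$ and $\delta\ge3$ we have $\ell_q(r,\delta)\ge(1-1/q)r-O(\sqrt r)$.

*Proof.* Implied constants depend only on $q$ and $\delta$, and we assume that $r$ is large. Put $b=\delta-1$, and let $N_0$ be the least power of $q$ with $N_0\ge b$. Expanding $\lceil w/N_0^2\rceil$ in base $q^2$, we obtain powers $N_1,\dots,N_t\ge N_0$ of $q$, each value occurring fewer than $q^2$ times, such that
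$$w\le\sum_{k=1}^tN_k^2<w+N_0^2 .$$
Summing a geometric series gives $M:=\sum_{k=1}^tN_k=O(\sqrt w)$. For $k\in[t]$, let $K_k$ be the field with $N_k$ elements, and let $\mathrm{Tr}_k:K_k\to\mathbb F_q$ be the trace. Fix distinct elements $\alpha_{k,1},\dots,\alpha_{k,b}\in K_k$.

We define points and blocks as follows.

- The *net points* are the triples $(k,a,z)$ with $k\in[t]$, $a\in[b]$, and $z\in K_k$.
- Each $k\in[t]$ and $(x,y)\in K_k^2$ give a block $\{(k,a,x+\alpha_{k,a}y):a\in[b]\}$, called a *line*.
- There is one special point $o$. Each net point $p$ gives a block, called a *spoke*, consisting of $o$, $p$, and $b-2$ auxiliary points that lie in no other block.

Every block has $b$ points, and two blocks share at most one point. Let $J$ be the set of all points and all spokes, so that $|J|=1+b^2M=O(\sqrt w)$. Keep any $w-|J|$ lines and discard the remaining $O(\sqrt w)$ lines. The points, the spokes, and the retained lines are our $w$ coordinates, with $o$ first.

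Fix $D\ge b^2$ coprime to $q$. Let $F$ be the $\mathbb F_q$-space of functions $f$ on the points that are given by
$$f(o)=\gamma,\qquad f(k,a,z)=\begin{cases}\mathrm{Tr}_k\bigl(\gamma z^D+g_{k,a}(z)\bigr)&\text{if }a\le2,\\ \mathrm{Tr}_k\bigl(g_{k,a}(z)\bigr)&\text{if }a>2.\end{cases}$$
Here $\gamma\in\mathbb F_q$, the polynomials $g_{k,a}\in K_k[z]$ have degree less than $b^2$, and the values at the auxiliary points are arbitrary. Choosing $\gamma$ first and then interpolating shows that $F$ attains all possible values on any set of at most $b^2$ points.

Extend $f\in F$ to a vector $\hat f\in\mathbb F_q^w$ by setting $\hat f(B)=\sum_{p\in B}f(p)$ for each block $B$. Define $\mathcal L$ by $\mathcal L^\perp=\{\hat f:f\in F\}$.

**Claim D.** We have $d(\mathcal L)\ge\delta$, and $\mathcal L$ is $J$-rigid.

*Proof of the claim.* Let $\xi\in\mathcal L$ have weight at most $b$. The function
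$$p\longmapsto\xi_p+\sum_{B\ni p}\xi_B$$
is orthogonal to $F$ and is supported on at most $b^2$ points. It is therefore zero.

Suppose that $\sigma(\xi)$ contains $m\ge1$ blocks. Any one of them has at least $b-(m-1)$ points lying in none of the others, and these points must belong to $\sigma(\xi)$. This gives $\omega(\xi)\ge b+1$, a contradiction. Hence $\sigma(\xi)$ contains no block, and so $\xi=0$.

For each spoke or retained line $B$, the vector with entry $1$ at $B$ and entries $-1$ at the points of $B$ is a word of $\mathcal L$ of weight $\delta$. Let $\nu$ be admissible. For a spoke, the support of this word lies in $J$ and contains $o$, so $\nu=1$ on it. These supports cover $J$. For a line $B$ we then get $b+\nu_B\ge\delta$, that is, $\nu_B\ge1$. Since the entries of $\nu$ sum to at most $w$, they all equal one. ∎

**Claim E.** Every check $\hat f$ with $f(o)\ne0$ has weight at least $(1-1/q)w-O(\sqrt w)$.

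*Proof of the claim.* The sum of $f$ over the line indexed by $(x,y)\in K_k^2$ is $\mathrm{Tr}_k(Q_k(x,y))$, where $Q_k$ has degree $D$ and leading homogeneous part
$$\gamma\bigl((x+\alpha_{k,1}y)^D+(x+\alpha_{k,2}y)^D\bigr).$$
This form has no repeated factor, because $\gamma\ne0$, $\alpha_{k,1}\ne\alpha_{k,2}$, and $\gcd(D,q)=1$. Let $\psi$ be a non-trivial additive character of $\mathbb F_q$. By Theorem 5.4, the number of pairs $(x,y)$ with $\mathrm{Tr}_k(Q_k(x,y))=0$ is
$$\frac1q\sum_{\mu\in\mathbb F_q}\ \sum_{x,y\in K_k}\psi\bigl(\mathrm{Tr}_k(\mu Q_k(x,y))\bigr)\le\frac{N_k^2}q+(D-1)^2N_k .$$
Summing over $k$, we see that $\hat f$ vanishes on at most $w/q+O(\sqrt w)$ lines. There are $w-O(\sqrt w)$ retained lines, which proves the claim. ∎

Theorem 4.2 now applies with $\theta=(1-1/q)w-O(\sqrt w)$ and $|J|=O(\sqrt w)$. ∎

*Proof of Theorem 2.6.* Part 1 is Proposition 2.7, part 2 is contained in Theorem 3.2, and part 3 is Proposition 5.3. Part 4 follows from Proposition 5.1 and part 2, since $u\le r+1$. Finally, (2.1) follows from Theorem 5.5 and the two bounds of Theorem 3.2. ∎

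**Remark 5.6.** For $\delta=4$ and $q\ge3$, our results give the leading term of $\ell_q(r,\delta)$ but not the exact order of the error. In the cases where the error is bounded, we do not determine the additive constant. Note also that the two codes in each of our pairs have the same length, dimension, and distance. Theorem 2.6 thus limits which refined weights can characterize $(r,\delta)$-LRCs, but it does not rule out good dimension bounds obtained from small sets $S$.
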